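\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}_z}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Fairness Has an Additive Price for Euclidean Clustering Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiang and Vishnoi~\cite{HJV} constructed $\eps$-coresets of size $O(\Gamma k^2\eps^{-d})$ for fair $k$-median in $\R^d$ with $l$ possibly overlapping groups, where $\Gamma\le 2^l$ counts the group combinations present in the data. Their reduction pays for one capacitated coreset per combination. With the recent optimal capacitated coresets~\cite{PSS}, it gives size $\tilde O(\Gamma k\eps^{-2}\min\{d,\sqrt k,\eps^{-1}\})$. We replace this product by a sum. Writing $D=\min\{d,k,\eps^{-2}\}$, we construct coresets of size
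\[
O(\Gamma k)+\tilde O\big(k\eps^{-2}(l+\sqrt D)\big)\qquad\text{and}\qquad
O(\Gamma k)+\tilde O\big(k\eps^{-2}(l+D)\big)
\]
for fair $k$-median and fair $k$-means, respectively. They preserve the optimal fractional assignment cost for all centers and all assignment constraints, with no violation of the constraints. The term containing $\Gamma$ depends on neither $\eps$ nor $d$. For $k$-median, the dependence on the dimension improves from $d$ to $\sqrt d$ even for a single group. For $k\ge2$ and $d$ at least a constant multiple of $\log(1/\eps)$, we prove that every term is necessary, up to logarithmic factors, for coresets made of input points.
\end{abstract}

\tableofcontents

\section{Introduction}

Fair clustering, introduced by Chierichetti et al.~\cite{CKLV}, asks for a low-cost clustering in which protected groups are suitably represented in every cluster. A record typically has several sensitive attributes, so the groups overlap~\cite{BCFN}. Because the constraints couple all records, even evaluating a fixed set of centers requires a global optimization. This motivates coresets: small weighted sets that preserve, within a factor $1\pm\eps$, the optimal cost for every choice of $k$ centers and every prescription of how many members of each group each center receives~\cite{SSS}.

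Call the set of groups containing a point its \emph{profile}, and let $\Gamma$ be the number of distinct profiles. Huang, Jiang and Vishnoi~\cite{HJV} obtained coresets of size $O(\Gamma k^2\eps^{-d})$ for fair $k$-median and $O(\Gamma k^3\eps^{-d-1})$ for fair $k$-means. They summarize each profile separately, which reduces the problem to the one-group, or \emph{capacitated}, case at the price of a factor $\Gamma$. A series of papers~\cite{CL,BFS,BCJ,HLLW,PSSW} then improved the one-group bound. Most recently, Prabhu, Schwiegelshohn and Shyam~\cite{PSS} determined it in unrestricted dimension, and gave a bound for doubling metrics that reads $\tilde O(kd\eps^{-2})$ in $\R^d$.

This does not settle the fair problem. The factor $\Gamma$ can be exponential in the number $l$ of groups, and it multiplies the whole one-group bound. Bandyapadhyay, Fomin and Simonov~\cite{BFS} already noted the difficulty of obtaining a size linear in $l$ when groups overlap. We determine what $\Gamma$, $l$ and $d$ each cost.

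\paragraph{Our contributions.}
Let $\rho\le\min\{l,\Gamma\}$ be the rank of the profiles, viewed as vectors in $\{0,1\}^l$, and let $D=\min\{d,k,\eps^{-2}\}$. We treat $k$-median ($z=1$) and $k$-means ($z=2$) together. Table~\ref{tab:size} compares the bounds.
\begin{itemize}
\item We construct $\eps$-coresets of size $O(\Gamma k)+\tilde O(k\eps^{-2}(\rho+D^{z/2}))$ (Theorem~\ref{thm:main}). Given a constant-factor unconstrained clustering, the running time is $O(n(dk+l))$.
\item Up to logarithms, this is never larger than the bound obtained from~\cite{PSS}, and it can be polynomially smaller. For example, for $k$-median with $l=O(\log\frac1\eps)$, $\Gamma=\eps^{-3}$ and $k,d\ge\eps^{-2}$, the size drops from $\tilde O(k\eps^{-6})$ to $\tilde O(k\eps^{-3})$.
\item The gain does not require overlap. For disjoint groups the size is $\tilde O(k\eps^{-2}(\Gamma+D^{z/2}))$. For one group we obtain capacitated $k$-median coresets of size $\tilde O(k\sqrt d\,\eps^{-2})$.
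\item Each of $\Gamma k$, $lk\eps^{-2}$ and $kD^{z/2}\eps^{-2}$ is a lower bound, up to a power of $\log\frac1\eps$, once $d\gtrsim\log\frac1\eps$ (Theorem~\ref{thm:lower}).
\end{itemize}
The scope of these results is as follows. With overlapping groups, the bound in terms of $\rho$ concerns fractional assignments; for integral assignments we obtain it with $\Gamma$ in place of $\rho$ (Remark~\ref{rem:integral}). Our lower bounds concern weighted subsets of the input. We do not claim optimality in dimension $o(\log\frac1\eps)$, and on the line the $k$-median bound of~\cite{HJV} has a better dependence on $\eps$.

\begin{table}[t]
\centering\small
\caption{Coreset sizes for fair clustering in $\R^d$, with $D=\min\{d,k,\eps^{-2}\}$ and $\rho\le\min\{l,\Gamma\}$. Capacitated bounds are multiplied by $\Gamma$, following the reduction of~\cite{HJV}.}
\label{tab:size}
\medskip
\begin{tabular}{ccc}
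\toprule
& $k$-Median & $k$-Means\\
\midrule
\cite{HJV} & $O(\Gamma k^2\eps^{-d})$ & $O(\Gamma k^3\eps^{-d-1})$\\
\cite{HLLW} & $\tilde O(\Gamma k^2\eps^{-4})$ & $\tilde O(\Gamma k^2\eps^{-6})$\\
\cite{PSSW} & $\tilde O(\Gamma k\eps^{-4})$ & $\tilde O(\Gamma k\eps^{-6})$\\
\cite{PSS} & $\tilde O(\Gamma k\eps^{-2}\min\{d,\sqrt k,\eps^{-1}\})$ & $\tilde O(\Gamma k\eps^{-2}D)$\\
This paper & $O(\Gamma k)+\tilde O(k\eps^{-2}(\rho+\sqrt D))$ & $O(\Gamma k)+\tilde O(k\eps^{-2}(\rho+D))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related works}

Without constraints, Euclidean coresets of size $\tilde O(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\})$ exist~\cite{CLSS,CLSSS,HLW}, and this is optimal in unrestricted dimension~\cite{HLW,HHLX,PSS}. From those upper bounds we borrow chaining, the classification of points by the distance at which they are served, and the use of different covers at different distances. We also use recentering at the nearest data point, as in terminal embeddings~\cite{NN}, and a perceptron-type cover of linear functions~\cite{Zhang}.

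The analysis of capacitated coresets through the dual linear program is due to Prabhu et al.~\cite{PSSW}. Random summaries that preserve the mass and cost of a cluster exactly appear in~\cite{PSS} and in Hu et al.~\cite{HHLX}. Our algorithm maintains these two invariants while shrinking the set gradually, in the tradition of halving~\cite{CM} and iterative size reduction~\cite{BJKW}. Our third lower bound adapts the instances of~\cite{HLW,HHLX,PSS} to a prescribed dimension, and our second and third use a gadget from~\cite{HHLX}.

\section{Problem definition}

Let $X$ consist of $n$ points in $\R^d$, several of which may share a location, and let $P_1,\dots,P_l\subseteq X$ be the groups. The profile $\chi_x\in\{0,1\}^l$ of $x$ indicates the groups containing $x$. There are $\Gamma$ distinct profiles, and they span a space of dimension $\rho$. Throughout, $z\in[1,2]$ and $\tilde O(f)$ means $O(f\operatorname{polylog}f)$.

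An \emph{assignment constraint} is a matrix $F\in\R^{k\times l}$ with rows $F_1,\dots,F_k$. For weights $w:X\to\R_{\ge0}$ and centers $C=(c_1,\dots,c_k)\in(\R^d)^k$, put
\[
\K(w,F,C)=\min_{\sigma\ge0}\Big\{\sum_{x,i}\sigma(x,i)\|x-c_i\|^z:\
\sum_i\sigma(x,i)=w(x)\ \ \forall x,\quad \sum_x\sigma(x,i)\chi_x=F_i\ \ \forall i\Big\}.
\]
The value is $\infty$ if the program is infeasible. Feasibility depends on $w$ only through the total weight of each profile. The input corresponds to the unit weights $\one$.

\begin{definition}[\bf Coreset for fair clustering]\label{def:coreset}
A function $w:X\to\R_{\ge0}$ is an $\eps$-coreset if, for all $C$ and $F$, either $\K(w,F,C)$ and $\K(\one,F,C)$ are both infinite, or both are finite and $\K(w,F,C)\in(1\pm\eps)\K(\one,F,C)$. Its size is $|\supp w|$.
\end{definition}

A coreset also preserves the optimum over any family of matrices $F$. After adding $X$ itself as a group, which raises $\rho$ by at most one, such families express capacities as well as the $(\alpha,\beta)$-proportional fairness of~\cite{BCFN}.

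\begin{remark}[\bf Integral assignments]\label{rem:integral}
In~\cite{HJV} the input is evaluated on partitions and the coreset on fractional assignments. For disjoint groups and integer $F$, the program for $\one$ has an integral optimum, so Definition~\ref{def:coreset} implies theirs.

For overlapping groups, the same convention has to be used on both sides. Take $k=2$ and three points with profiles $(1,1,0)$, $(0,1,1)$, $(1,0,1)$. No partition meets the all-ones matrix. Yet this matrix is the average of the matrices of the two trivial partitions, so it is fractionally feasible for any coreset.

To preserve optima over partitions, treat the $\Gamma$ profiles as disjoint groups. The optimum for $F$ is the minimum over the integer $k\times\Gamma$ count matrices consistent with $F$. Theorem~\ref{thm:main}, applied with $\rho=\Gamma$, preserves the cost of each of them.
\end{remark}

A \emph{query} $Q=(C,\lambda)$ consists of centers $C$ and prices $\lambda\in\R^{k\times l}$. Define
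\[
f_Q(x)=\min_{i\in[k]}\big(\|x-c_i\|^z-\ip{\lambda_i}{\chi_x}\big),
\]
and let $\Delta_Q(x)$ be the distance from $x$ to the nearest center attaining this minimum.

\begin{fact}[\bf Duality]\label{fact:dual}
For all $w$, $F$ and $Q=(C,\lambda)$,
\[
\K(w,F,C)\ge\ip{\lambda}{F}+\sum_xw(x)f_Q(x).
\]
If the left side is finite, then some $\lambda$ gives equality, and for this $\lambda$ we have $\sum_xw(x)\Delta_Q(x)^z\le\K(w,F,C)$.
\end{fact}

\noindent These statements are weak duality, strong duality and complementary slackness. The last says that an optimal $\sigma$ sends $x$ only to centers attaining $f_Q(x)$.

\section{Technical overview}

Summarizing profiles separately ignores two kinds of sharing. All profiles face the same $k$ centers, and their prices are linear functions of only $k\rho$ parameters. We want to pay once for the centers and once for the prices.

The prices can be arbitrarily large, so no error in the weight of a profile is affordable. We therefore move weight only inside \emph{cells}, which consist of points with the same profile and the same nearest center in a fixed approximate solution. A round forms triples inside cells and perturbs each triple by an independent random sign, deleting a constant fraction of the points. This is possible as long as $8\Gamma k$ points remain, and $\Gamma$ enters nowhere else. A single profile may end up badly summarized. The errors of different profiles cancel.

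The error of a round in the dual objective is a signed sum of differences $f_Q(x)-f_Q(y)$, with $x$ and $y$ in one cell. We split it into levels, where level $R$ accounts for points served from about $R$ times their distance to the approximate solution. Relative to the cost of the query, these points carry a fraction $R^{-z}$ of the approximate solution's cost, and their differences are inflated by $R^{z-1}$. We show that the level has metric entropy about $k(\rho+\min\{d,k,R^2\})$. With $m$ points remaining, its squared relative error is thus about
\[
\frac km\,R^{z-2}\big(\rho+\min\{d,k,R^2\}\big).
\]
Levels beyond $1/\eps$ are negligible. Maximizing over the others gives $k(\rho+D^{z/2})/m$.

This bound is relative to the cost of the query under the \emph{old} weights. Prices that are optimal for the new weights say nothing about the deleted points, so the bound cannot be applied to them directly. Instead we follow the optimum along the segment from the old weights to the new. At time $t$ every point retains a fraction $1-t$ of its weight, and this gives a differential inequality that can be integrated.

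For the lower bounds, the term $\Gamma k$ comes from constraints that single out one profile. The other two terms come from many small gadgets, each tested with its own threshold. The thresholds are stored in the $kl$ prices in one construction, and in the coordinates of the centers in the other.

\section{Coresets for fair $k$-median and $k$-means clustering}

Let $\OPT$ be the optimal unconstrained $(k,z)$-clustering cost of $X$. Let $T_z(n)$ be the time needed to find at most $k$ centers of cost at most $c_A\OPT$, for a fixed constant $c_A$. Running times count arithmetic operations.

\begin{theorem}[\bf Coreset for fair $k$-median and $k$-means]\label{thm:main}
Let $z\in[1,2]$, $\eps\in(0,\frac12]$, $D=\min\{d,k,\eps^{-2}\}$ and $M=k\eps^{-2}(\rho+D^{z/2})$. In time $O(n(dk+l)+T_z(n))$, Algorithm~1 outputs weights supported on at most
\[
\max\{8\Gamma k,\ O(M\log^9M)\}
\]
points. With probability at least $0.99$ they form an $\eps$-coreset for fair $(k,z)$-clustering.
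\end{theorem}

\subsection{The construction}

Let $c_0$ be a sufficiently large constant.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} FairTriples$(X,k,\eps)$
\begin{enumerate}
\item Compute a $c_A$-approximate center set $A$. Let $a_x\in A$ be nearest to $x$, and put $r_x=\|x-a_x\|$ and $\APX=\sum_xr_x^z$. Partition $X$ into \emph{cells} according to $(a_x,\chi_x)$.
\item If $\APX=0$, put the weight of each cell on one of its points and return. Otherwise set $w=\one$.
\item While $m:=|\supp w|$ exceeds $m_0:=\max\{8\Gamma k,\ c_0M\ln^9M\}$, perform a \emph{round}:
\begin{enumerate}
\item Call $x\in\supp w$ \emph{light} if $w(x)r_x^z\le2\APX/m$. In each cell, form as many disjoint triples of light points as possible.
\item For each triple $\tau$, find $v^\tau\in\R^\tau$ with
\[
\sum_{x\in\tau}v^\tau_x=0,\qquad\sum_{x\in\tau}v^\tau_xr_x^z=0,\qquad\max_{x\in\tau}\frac{|v^\tau_x|}{w(x)}=1 .
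\]
\item Draw independent uniform signs $\xi_\tau$ and put $u=\sum_\tau\xi_\tau v^\tau$. Replace $w$ by whichever of $w+u$ and $w-u$ has smaller support.
\end{enumerate}
\item Return $w$.
\end{enumerate}
\end{minipage}}
\end{center}

The vector $v^\tau$ exists because two homogeneous equations in three unknowns have a nonzero solution. If $\APX=0$ the output is exact, so we assume $\APX>0$ from now on.

\begin{lemma}[\bf Invariants]\label{lem:inv}
A round keeps the weights nonnegative, preserves the weight of every cell and the identity $\sum_xw(x)r_x^z=\APX$, and leaves at most $23m/24$ points.
\end{lemma}

\begin{proof}
Only the last assertion is not immediate from Step 3(b). At least $m/2$ points are light, and at most two of them are left over in each of the at most $\Gamma k$ cells. Hence there are at least $(m/2-2\Gamma k)/3\ge m/12$ triples. Each contains a point that vanishes in $w+u$ or in $w-u$.
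\end{proof}

\paragraph{Analysis.}
Fix a round and condition on everything that precedes the drawing of its signs. Note that $m\ge M\ge k$. For a query $Q$, define
\[
Z(Q)=\sum_xu(x)f_Q(x),\qquad B(Q)=\APX+\sum_xw(x)\Delta_Q(x)^z .
\]
Our main estimate is the following lemma, which is proved in Section~\ref{sec:dual}.

\begin{lemma}[\bf Dual error of a round]\label{lem:dual}
Let $R_0\in[8,m]$ be a power of two.
\begin{enumerate}
\item[(a)] For all signs and all $Q$, we have $|Z(Q)|\le12\sqrt{\APX\cdot B(Q)}$.
\item[(b)] With probability at least $1-1/m$, all $Q$ satisfy $|Z(Q)|\le\eta B(Q)$, where
\[
\eta=O\left(\ln^{5/2}m\cdot\sqrt{\frac{k\,(\rho+\min\{d,k,R_0^2\}^{z/2})}{m}}+\frac1{R_0}\right).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\bf Primal error of a round]\label{lem:primal}
Suppose that the event in Lemma~\ref{lem:dual}(b) holds, and let $w'\in\{w+u,w-u\}$. For all $F$ and $C$, either $\K(w,F,C)=\K(w',F,C)=\infty$, or
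\[
\left|\ln\frac{\APX+\K(w',F,C)}{\APX+\K(w,F,C)}\right|\le2\eta\ln m+\frac{24}m .
\]
\end{lemma}

\begin{proof}
Let $w_t=(1-t)w+tw'$ for $t\in[0,1]$. The profile totals do not depend on $t$, so $F$ is feasible for all $t$ or for none. Assume the former. The function $y(t)=\APX+\K(w_t,F,C)$ is positive. It is also continuous and piecewise linear, being the value of a linear program with an affinely varying right-hand side, plus a constant.

Let $y$ be differentiable at $t\in(0,1)$, and let $Q=(C,\lambda)$ give equality in Fact~\ref{fact:dual} for $w_t$. The affine function $s\mapsto\APX+\ip\lambda F+\sum_xw_s(x)f_Q(x)$ lies below $y$ and touches it at $t$. Hence $|y'(t)|=|Z(Q)|$. Since $w\le w_t/(1-t)$, Fact~\ref{fact:dual} also gives $B(Q)\le y(t)/(1-t)$. The two parts of Lemma~\ref{lem:dual}, together with $\APX\le y(t)$, yield
\[
\frac{|y'(t)|}{y(t)}\le\min\Big\{\frac{\eta}{1-t},\ \frac{12}{\sqrt{1-t}}\Big\}.
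\]
Integrate the first bound over $[0,1-m^{-2}]$ and the second over $[1-m^{-2},1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{sec:dual}

Let $S=\supp w$. We repeatedly use the inequality $|a^z-b^z|\le2\max\{a,b\}^{z-1}|a-b|$ for $a,b\ge0$.

\paragraph{Edges.}
Write each triple as $\tau=\{x,x',y\}$ with $|v^\tau_y|$ largest. The entries sum to zero, so $|v^\tau_y|=|v^\tau_x|+|v^\tau_{x'}|$. Create the two \emph{edges} $(x,y)$ and $(x',y)$. For an edge $e=(x,y)$ of $\tau$, put
\[
v_e=v^\tau_x,\qquad\xi_e=\xi_\tau,\qquad r_e=\max\{r_x,r_y\},\qquad\mu_e=|v_e|r_e^z .
\]
Its endpoints have the same profile and are within distance $2r_e$ of each other. If $r_e=0$, then $f_Q(x)=f_Q(y)$ for all $Q$, and we discard $e$. Let $E$ be the set of remaining edges, so $|E|\le m$. Given $Q$, put
\[
g(e)=f_Q(x)-f_Q(y),\qquad L_e=\max\{\Delta_Q(x),\Delta_Q(y)\}/r_e .
\]
Then $Z(Q)=\sum_e\xi_ev_eg(e)$. Every point satisfies $\sum_{e\ni x}|v_e|\le w(x)$, and all endpoints are light. Therefore
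\begin{equation}\label{eq:budget}
\max_e\mu_e\le\frac{2\APX}m,\qquad\sum_e\mu_e\le\APX,\qquad\sum_e\mu_e(1+L_e^z)\le B(Q).
\end{equation}
Let $c_i$ attain $f_Q(y)$ at distance $\Delta_Q(y)$. The prices cancel because $\chi_x=\chi_y$, so $g(e)\le\|x-c_i\|^z-\|y-c_i\|^z$. Together with the symmetric bound, this gives
\begin{equation}\label{eq:g}
|g(e)|\le4(L_e+2)^{z-1}r_e^z .
\end{equation}
Now $z-1\le z/2$ and $(L_e+2)^z\le2L_e^z+8$. By Cauchy--Schwarz and~\eqref{eq:budget},
\[
|Z(Q)|\le4\sum_e\mu_e(L_e+2)^{z/2}\le4\sqrt{8\,\APX\cdot B(Q)},
\]
which proves part (a).

\paragraph{Truncation.}
For $c\in\R^d$, let $p(c)$ be a nearest point of $S$, with ties broken by a fixed order. For $R\ge8$, call $c$ \emph{$R$-active} for $e=(x,y)$ if
\[
\|c-p(c)\|\le Rr_e\qquad\text{and}\qquad\|x-p(c)\|\le Rr_e .
\]
If $c$ is $R$-active, then both endpoints are within $2Rr_e$ of $p(c)$ and within $3Rr_e$ of $c$. Conversely, suppose that $c$ is within $Rr_e/4$ of an endpoint. Then $\|c-p(c)\|\le\|c-x\|\le Rr_e/2$, so $c$ is $R$-active.

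Define $g_R(e)$ as $g(e)$, but with both minima restricted to the centers that are $R$-active for $e$. If there are none, put $g_R(e)=0$. The preceding observations and the argument for~\eqref{eq:g} give
\begin{equation}\label{eq:gR}
|g_R(e)|\le12R^{z-1}r_e^z,\qquad\text{and}\qquad g_R(e)=g(e)\ \text{ whenever }L_e\le R/4 .
\end{equation}
A \emph{$\delta$-cover} of a subset of $\R^E$ is a set containing, for each vector of the subset, a vector at $\ell_\infty$-distance at most $\delta$ from it.

\begin{lemma}[\bf Centers and prices contribute additively]\label{lem:cover}
Let $8\le R\le m$ and $m^{-2}\le\delta\le1$. As $Q$ ranges over all queries, the vectors $\big(g_R(e)/(R^{z-1}r_e^z)\big)_{e\in E}$ have a $\delta$-cover of size
\[
\exp\Big(O\big(k(\rho+\min\{d,k,R^2\})\,\delta^{-2}\ln m\big)\Big).
\]
\end{lemma}

\begin{proof}
It suffices to find an $O(\delta)$-cover and then rescale $\delta$.

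\emph{Step 1: one center.} We assign to each $c\in\R^d$ a \emph{record}. It will determine the set $E_c$ of edges for which $c$ is $R$-active, as well as estimates $\tilde d_c(x)\ge0$ such that
\begin{equation}\label{eq:est}
\big|\tilde d_c(x)-\|x-c\|\big|\le4\delta r_e\qquad\text{for all }e\in E_c\text{ and both endpoints $x$ of $e$}.
\end{equation}
First record $p=p(c)$ and $E_c$. Given $p$, the set $E_c$ depends only on the position of $\|c-p\|$ among the numbers $Rr_e$, so there are at most $m(m+1)$ possibilities. If $E_c$ is empty, the record is complete. Otherwise let $r^*=\min_{e\in E_c}r_e$, so that $\|c-p\|\le Rr^*$.

According to whether $d$, $k$ or $R^2$ is smallest, let the pair $(V,\theta)$ be
\[
(\R^d,\ \delta),\qquad\big(\operatorname{span}\{a-p:a\in A\},\ \delta\big),\qquad\text{or}\qquad\big(\{0\},\ \delta/(2R)\big).
\]
Let $\Pi$ be the orthogonal projection onto $V^\perp$. In each case, every endpoint $x$ of an edge $e\in E_c$ satisfies
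\begin{equation}\label{eq:theta}
\theta\,\|\Pi(x-p)\|\le\delta r_e .
\end{equation}
Indeed, $\Pi=0$ in the first case, $\Pi(x-p)=\Pi(x-a_x)$ in the second, and $\|x-p\|\le2Rr_e$ in the third.

Write $c-p=\pi+s\omega$, where $\pi\in V$, $s=\|\Pi(c-p)\|$, and $\omega$ is the unit vector along $\Pi(c-p)$. Let $n_x$ be the unit vector along $\Pi(x-p)$. Either vector is taken to be zero if the corresponding projection vanishes. With $\gamma_x=\ip\omega{n_x}$ we have $\|x-c\|=G_x(\pi,s,\gamma_x)$, where $G_x\ge0$ is defined by
\[
G_x(\pi,s,\gamma)^2=\|(I-\Pi)(x-p)-\pi\|^2+\big(\|\Pi(x-p)\|-s\gamma\big)^2+s^2(1-\gamma^2).
\]
For fixed $\gamma\in[-1,1]$, this is the distance from a fixed point to $(\pi,s\gamma,s\sqrt{1-\gamma^2})$. It is therefore $1$-Lipschitz in $\pi$ and in $s$.

Record approximations $\tilde\pi$ and $\tilde s$ from $\delta r^*$-nets of the ball of radius $Rr^*$ in $V$ and of $[0,Rr^*]$. There are at most $(3R/\delta)^{\dim V+1}$ choices.

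Next, start from $\tilde\omega=0$. While some $x\in S$ has $|\ip{\omega-\tilde\omega}{n_x}|>\theta$, add $\pm\theta n_x$ to $\tilde\omega$, using the sign of this inner product. Each step lowers $\|\omega-\tilde\omega\|^2$ by at least $\theta^2$. So there are at most $\theta^{-2}$ steps and at most $(2m+1)^{\theta^{-2}}$ outcomes. Record the outcome, let $\tilde\gamma_x$ be $\ip{\tilde\omega}{n_x}$ clipped to $[-1,1]$, and put $\tilde d_c(x)=G_x(\tilde\pi,\tilde s,\tilde\gamma_x)$.

We have $|\tilde\gamma_x-\gamma_x|\le\theta$. By~\eqref{eq:theta}, replacing $\gamma_x$ by $\tilde\gamma_x$ changes $G_x^2$ by at most $2s\delta r_e$. Since $s\le\|c-p\|\le\|c-x\|$, it changes $G_x$ by at most $2\delta r_e$. Replacing $\pi$ and $s$ afterwards adds at most $2\delta r^*$. This proves~\eqref{eq:est}. The logarithm of the number of records is $O(\min\{d,k,R^2\}\delta^{-2}\ln m)$.

\emph{Step 2: the prices.} Fix the records of all $k$ centers, and put $s_e=R^{z-1}r_e^z$. If $c_i$ is active for $e$ and $x$ is an endpoint of $e$, let
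\[
\tilde f_{x,i}(\lambda)=\tilde d_{c_i}(x)^z-\ip{\lambda_i}{\chi_x}.
\]
For $e=(x,y)$, let $\tilde g(e)=\min_i\tilde f_{x,i}-\min_i\tilde f_{y,i}$, with minima over the active centers, and let $\tilde g(e)=0$ if there are none. By~\eqref{eq:est}, each estimated $z$-th power is off by at most $2(4Rr_e)^{z-1}\cdot4\delta r_e\le32\delta s_e$. Hence $|\tilde g(e)-g_R(e)|\le64\delta s_e$ and $|\tilde g(e)|\le76s_e$.

Consider the affine functions
\[
\lambda\mapsto\tilde f_{x,i}(\lambda)-\tilde f_{x',i'}(\lambda)-j\delta s_e,
\]
where $e\in E$, the points $x,x'$ are (possibly equal) endpoints of $e$, the centers $c_i,c_{i'}$ are active for $e$, and $j$ is an integer with $|j|\le77/\delta$. There are $N=O(mk^2/\delta)=m^{O(1)}$ of them. Their signs in $\{-,0,+\}$ identify the minimizers at both endpoints of every edge, and then locate $\tilde g(e)$ in an interval of length $\delta s_e$.

These functions depend on each $\lambda_i$ only through its projection onto the span of the profiles, so they are functions on $\R^{k\rho}$. An arrangement of $N$ hyperplanes in $\R^{k\rho}$ has at most $(2N+1)^{k\rho}$ faces, and this bounds the number of sign patterns. Two queries with the same records and the same pattern have values of $g_R(e)$ within $129\delta s_e$ for every $e$. One representative per class forms the cover.
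\end{proof}

For $\phi\in\R^E$, write $\mu(\phi)=\sum_{e:\phi_e\ne0}\mu_e$ and $Y(\phi)=\sum_e\xi_ev_er_e^z\phi_e$.

\begin{lemma}[\bf Chaining on the support]\label{lem:chain}
Let $\Phi\subseteq[-1,1]^E$ be fixed before the signs are drawn, and let $H\ge\ln m$. Suppose that $\Phi$ has a $\delta$-cover of size at most $\exp(H\delta^{-2})$ for every $\delta\in[m^{-2},1]$. With probability at least $1-m^{-2}$, all $\phi\in\Phi$ satisfy
\[
|Y(\phi)|=O\Big(\ln m\cdot\sqrt{H\cdot\APX\cdot\mu(\phi)/m}\Big).
\]
\end{lemma}

\begin{proof}
For $1\le j\le J=\lceil\log_2m\rceil$, take a $2^{-j}$-cover and set to zero all coordinates of absolute value at most $2^{-j}$. Every $\phi\in\Phi$ then has an approximant $\phi^j$ with $\|\phi-\phi^j\|_\infty\le2^{1-j}$ and $\supp\phi^j\subseteq\supp\phi$. Put $\phi^0=0$. The difference $\psi=\phi^j-\phi^{j-1}$ takes at most $\exp(2\cdot4^jH)$ values, and it satisfies $\|\psi\|_\infty\le6\cdot2^{-j}$ and $\mu(\psi)\le\mu(\phi)$.

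Each sign is shared by at most two edges. By~\eqref{eq:budget}, the squares of the coefficients of the independent signs in $Y(\psi)$ therefore sum to at most
\[
2\sum_e\mu_e^2\psi_e^2\le144\cdot4^{-j}\,\APX\cdot\mu(\psi)/m .
\]
By Hoeffding's inequality, $|Y(\psi)|\le48\sqrt{H\cdot\APX\cdot\mu(\psi)/m}$ except with probability $2\exp(-8\cdot4^jH)$. The union bound over $\psi$ and $j$ gives failure probability at most $\sum_{j\ge1}2\exp(-6\cdot4^jH)\le m^{-2}$. Now sum over $j$. The remainder satisfies $|Y(\phi-\phi^J)|\le2\mu(\phi)/m$, which is absorbed because $\mu(\phi)\le\APX$.
\end{proof}

\paragraph{Summing the levels.}
We now prove part (b). Put $h_8=g_8$, and $h_R=g_R-g_{R/2}$ for $R=16,32,\dots,R_0$. Then
\[
g=\sum_Rh_R+(g-g_{R_0}).
\]
For each $R$, let $\Phi_R$ be the set of vectors $\phi=\big(h_R(e)/(24R^{z-1}r_e^z)\big)_e$ arising from queries. By~\eqref{eq:gR} and Lemma~\ref{lem:cover}, it satisfies the hypothesis of Lemma~\ref{lem:chain} with $H=O(k(\rho+\min\{d,k,R^2\})\ln m)$. There are at most $\log_2m$ levels, so with probability at least $1-1/m$ the conclusion of Lemma~\ref{lem:chain} holds for all of them.

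Fix $Q$ and its vector $\phi\in\Phi_R$. If $R\ge16$ and $\phi_e\ne0$, then $L_e>R/8$ by~\eqref{eq:gR}. Hence~\eqref{eq:budget} gives $\mu(\phi)\le(8/R)^zB(Q)$, and this also holds for $R=8$. Using $\APX\le B(Q)$, we obtain
\[
\Big|\sum_e\xi_ev_eh_R(e)\Big|=24R^{z-1}|Y(\phi)|
=O\left(B(Q)\ln^{3/2}m\cdot\sqrt{\frac{kR^{z-2}(\rho+\min\{d,k,R^2\})}m}\right).
\]
As $z\le2$, we have $R^{z-2}\le1$ and
\[
R^{z-2}\min\{d,k,R^2\}\le\min\{d,k,R^2\}^{z/2}\le\min\{d,k,R_0^2\}^{z/2}.
\]
Summing over the levels gives the first term of $\eta$.

Finally, $g(e)\ne g_{R_0}(e)$ implies $L_e>R_0/4\ge2$. For such an edge, \eqref{eq:g} and~\eqref{eq:gR} give
\[
|g(e)-g_{R_0}(e)|=O(L_e^{z-1}r_e^z)=O(L_e^zr_e^z/R_0).
\]
By~\eqref{eq:budget}, these edges contribute $O(B(Q)/R_0)$ in total. This proves Lemma~\ref{lem:dual}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The size bound is the stopping condition. The cells are found in time $O(n(dk+l))$, using radix sort for the profiles. A round takes time $O(m)$, so by Lemma~\ref{lem:inv} all rounds together take time $O(n)$.

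Consider a round with $m=\nu M\ln^9M$ points, where $\nu\ge c_0$. Let $R_0$ be the least power of two that is at least $8\eps^{-1}\nu^{1/4}\ln m$. Since $4\le\eps^{-2}\le M\le m$ and $\nu\le m$, we have $R_0\le16m^{3/4}\ln m\le m$ for large $c_0$. Moreover $\min\{d,k,R_0^2\}\le256\sqrt\nu\,(\ln m)^2D$, so
\[
k\big(\rho+\min\{d,k,R_0^2\}^{z/2}\big)\le256\sqrt\nu\,(\ln m)^2\,\eps^2M .
\]
Using $\ln m\le(10+\ln\nu)\ln M$ and $1/m\le\eps/\nu$, the bound of Lemma~\ref{lem:primal} becomes
\[
2\eta\ln m+\frac{24}m=O\Big(\eps\,\nu^{-1/4}\Big(\frac{\ln m}{\ln M}\Big)^{9/2}\Big)=O(\eps\,\nu^{-1/5}).
\]
In every execution, $\nu$ decreases geometrically and is at least $c_0$ in each round. The errors therefore sum to $O(\eps c_0^{-1/5})$, and the conditional failure probabilities sum to at most $24/m_0$. For large $c_0$, these sums are at most $\eps/(2+2c_A)$ and $0.01$.

Suppose that no round fails, and let $w$ be the output. The same matrices $F$ are feasible for $w$ and for $\one$. For each of them and every $C$, we have $\APX\le c_A\OPT\le c_A\K(\one,F,C)$. Since $|e^t-1|\le2|t|$ for $|t|\le1$,
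\[
|\K(w,F,C)-\K(\one,F,C)|\le\frac{\eps}{1+c_A}\big(\APX+\K(\one,F,C)\big)\le\eps\,\K(\one,F,C).
\]
This completes the proof.\qed

\section{Lower bounds for fair $k$-median and $k$-means clustering}

\begin{theorem}[\bf Every term is necessary]\label{thm:lower}
There are constants $c_1,\eps_0>0$ with the following property. Let $z\in[1,2]$, $k\ge2$, $0<\eps\le\eps_0$, $d\ge c_1\ln\frac1\eps$ and $1\le l\le\Gamma\le2^{l-1}$. There is a data set in $\R^d$, with at most $l$ groups and at most $\Gamma$ profiles, for which every $\eps$-coreset has size
\[
\Omega\left(\Gamma k+\frac{k\eps^{-2}\big(l+\min\{d,k,\eps^{-2}\}^{z/2}\big)}{\log^8(1/\eps)}\right).
\]
This holds even if Definition~\ref{def:coreset} is imposed only for integer matrices $F$.
\end{theorem}

We give one instance for each of the three terms. The largest of the three bounds proves the theorem.

\subsection{The number of profiles}

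Choose $\Gamma$ profiles with first coordinate $1$. Take $k-1$ locations on a line, spaced $10$ apart, and place one point of each profile at each location. Suppose that a coreset omits a point $x$. Put a center at every location, and put $c_k$ at distance $1$ from $x$. Let $F$ be the matrix of the partition that sends $x$ to $c_k$ and leaves all other points in place. This partition costs $1$.

We have $F_k=\chi_x$. By the first coordinate, any feasible assignment of the coreset sends total weight $1$ to $c_k$. So $\chi_x$ is a convex combination of the profiles sent there. As $\chi_x$ is a vertex of $[0,1]^l$, all of this weight has profile $\chi_x$. It must then come from other locations, at a cost of at least $9$, a contradiction. Hence every coreset retains all $\Gamma(k-1)$ points.

\subsection{Prices and threshold gadgets}

The other two instances share three lemmas. The first lets us test coresets with prices. A query with fewer than $k$ centers is padded with remote centers that no point chooses.

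\begin{lemma}[\bf Coresets preserve dual values]\label{lem:prices}
Let $X_0$ be a data set partitioned by its groups, and let $\mathcal Q$ be a finite set of queries. For large $N$, every $\eps$-coreset for $N$ copies of $X_0$, even one valid only for integer $F$, yields weights $w:X_0\to\R_{\ge0}$ with support no larger, with total weight $|X_0|$, and with
\[
\Big|\sum_x(w(x)-1)f_Q(x)\Big|\le2\eps\sum_x(w(x)+1)\Delta_Q(x)^z+\eps\qquad\text{for all }Q\in\mathcal Q .
\]
\end{lemma}

\begin{proof}
Merge the copies of each point and divide the weights by $N$. Whenever $NF$ is integral, each of $\K(w,F,C)$ and $\K(\one,F,C)$ is at most $1+2\eps$ times the other. Feasibility forces the group totals of $w$ and $\one$ to agree.

Let $(w_1,w_2)$ be $(w,\one)$ or $(\one,w)$, and let $Q=(C,\lambda)\in\mathcal Q$. Send the weight $w_1(x)$ to a center that attains $f_Q(x)$ at distance $\Delta_Q(x)$. This assignment has cost $W=\sum_xw_1(x)\Delta_Q(x)^z$, and its matrix $F$ satisfies $W-\ip\lambda F=\sum_xw_1(x)f_Q(x)$.

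The column sums of $F$ are integers. By reassigning weight at most $k/N$ in each group, we reach a matrix $F'$ with $NF'$ integral. The cost and the price term change by $o(1)$ as $N\to\infty$, uniformly in $w$ and $Q\in\mathcal Q$. By Fact~\ref{fact:dual},
\[
\sum_xw_2(x)f_Q(x)\le\K(w_2,F',C)-\ip\lambda{F'}\le\sum_xw_1(x)f_Q(x)+2\eps W+o(1).
\]
The two choices of $(w_1,w_2)$ give the claim.
\end{proof}

Put $b=\lceil6\log_2\frac1\eps\rceil$, and let $q$ be an integer with $1\le q\le\eps^{-2}$. The next gadget is due to Hu et al.~\cite[Lemma 2.1]{HHLX}. We include a proof for completeness.

\begin{lemma}[\bf Gadget]\label{lem:gadget}
There are a set $U\subseteq\R^{2b}$ of $q$ unit vectors and a finite set $V\subseteq\R^{2b}$ of vectors of norm $\sqrt2$ such that $\ip uv=1-2\lev(u,v)/b$ with $\lev(u,v)\in\{0,\dots,b\}$ for all $u\in U$ and $v\in V$, and
\[
\mathbb E_{v\in V}\Big|\sum_{u\in U}\alpha_u(-1)^{\lev(u,v)}\Big|\ge\|\alpha\|_2/\sqrt3\qquad\text{for all }\alpha\in\R^U .
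\]
\end{lemma}

\begin{proof}
Choose $q$ vectors $a\in\{0,1\}^b$ greedily, each avoiding the sums over $\mathbb F_2$ of at most three earlier ones. This is possible since $\sum_{i\le3}\binom{q-1}i<2^b$. Let $U$ consist of the vectors $(a,\one-a)/\sqrt b$, and let $V$ consist of the vectors $(\one-2a',\one)/\sqrt b$ for all $a'\in\{0,1\}^b$. Then $\lev(u,v)=\ip a{a'}$, so the signs $(-1)^{\lev(u,v)}$ are unbiased and four-wise independent. The sum thus has second moment $\|\alpha\|_2^2$ and fourth moment at most $3\|\alpha\|_2^4$. H\"older's inequality finishes the proof.
\end{proof}

Functions $h_0,\dots,h_{b+1}:\{0,\dots,b\}\to\R$ form a \emph{$\kappa$-ramp} if two conditions hold. First, $h_t(r)=0$ for $r\ge t$. Second, for each $t\le b$, the increments $h_{t+1}(r)-h_t(r)$, $r=0,\dots,t$, are nonincreasing in $r$ and lie in $[\kappa_t,\frac32\kappa_t]$ for some $\kappa_t\ge\kappa$.

\begin{lemma}[\bf Thresholds detect omissions]\label{lem:ramp}
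Let $X_0$ consist of $n_0$ points, partitioned into gadgets $\gamma$ whose points are indexed by $U$. Let $w$ vanish on at least half of $X_0$, and let $(h_t)$ be a $\kappa$-ramp. There are $v\in V$ and thresholds $t_\gamma\in\{0,\dots,b+1\}$ with
\[
\Big|\sum_\gamma\sum_{u\in U}(w(\gamma,u)-1)\,h_{t_\gamma}(\lev(u,v))\Big|\ge\frac{\kappa n_0}{120\,b\sqrt q}.
\]
\end{lemma}

\begin{proof}
On a gadget with $o$ omitted points, $w-\one$ has norm at least $\sqrt o\ge o/\sqrt q$. Put $\beta_{\gamma,r}=\sum_{u:\lev(u,v)=r}(w(\gamma,u)-1)$. By Lemma~\ref{lem:gadget}, some $v$ gives
\[
\sum_{\gamma,r}|\beta_{\gamma,r}|\ge\frac{n_0}{2\sqrt{3q}}.
\]
Fix $\gamma$, let $S_t=\sum_{r\le t}\beta_{\gamma,r}$, and choose $t\le b$ to maximize $|S_t|$. Then $\sum_r|\beta_{\gamma,r}|\le4b|S_t|$. With $\iota=h_{t+1}-h_t$, summation by parts gives
\[
\Big|\sum_r\beta_{\gamma,r}\iota(r)\Big|=\Big|\iota(t)S_t+\sum_{r<t}\big(\iota(r)-\iota(r+1)\big)S_r\Big|\ge\big(2\iota(t)-\iota(0)\big)|S_t|\ge\frac\kappa2|S_t| .
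\]
So some $t_\gamma\in\{t,t+1\}$ satisfies $|\sum_r\beta_{\gamma,r}h_{t_\gamma}(r)|\ge\frac\kappa{16b}\sum_r|\beta_{\gamma,r}|$. Either the positive or the negative gadget sums carry half of the total absolute value. Keep those gadgets, and reset the other thresholds to $0$, for which $h_0\equiv0$. The claim follows since $64\sqrt3<120$.
\end{proof}

In both constructions below, the hard instance consists of many copies of a set $X_0$, and $\mathcal Q$ is the finite family of all queries of the form described. We suppose that a coreset has at most $n_0/2$ points, take $w$ from Lemma~\ref{lem:prices}, and derive a contradiction. Put
\[
q^*=\big(c_2/(\eps b^2)\big)^2,
\]
where $c_2\in(0,1)$ is a small constant. We choose $\eps_0$ so that $q^*\ge1$.

\subsection{The number of groups}

Let $q=\lfloor q^*\rfloor$. Take $\lfloor k/2\rfloor$ points $a_j\in\R^{2b}$ far from each other, and $l$ disjoint groups. For each $j$ and each group $g$, place a gadget $a_j+U$ whose points belong to $g$. Thus $n_0=\lfloor k/2\rfloor lq$.

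Let $\psi(r)=(1+4r/b)^{z/2}$, so that $\|u-v\|^z=\psi(\lev(u,v))$. Given $v$ and thresholds $t_{j,g}$, use the centers $a_j$ with price $1$ for every group, and the centers $a_j+v$ with price $\psi(t_{j,g})$ for group $g$. On gadget $(j,g)$ we have $\Delta_Q^z\le5$ and
\[
f_Q(a_j+u)=-h_{t_{j,g}}(\lev(u,v)),\qquad\text{where }h_t(r)=\max\{0,\psi(t)-\psi(r)\}.
\]
The increments equal $\psi(t+1)-\psi(t)\ge1/(2b)$, so these functions form a $\frac1{2b}$-ramp. Lemmas~\ref{lem:prices} and~\ref{lem:ramp} give
\[
\frac{n_0}{240\,b^2\sqrt q}\le21\eps n_0,
\]
which is false for small $c_2$. Hence every coreset has more than $n_0/2=\Omega(lk\eps^{-2}b^{-4})$ points.

\subsection{The dimension}

This instance has a single group. Set
\[
D_0=\lfloor\min\{k/2,\ d/2,\ q^*\}\rfloor,\qquad q=\lfloor q^*/D_0\rfloor,\qquad T=10\sqrt{D_0},\qquad J=\lceil T^z\rceil .
\]
Choose $JD_0$ unit vectors $y_{\beta,i}$, for $\beta\in[J]$ and $i\in[D_0]$, with pairwise inner products at most $\frac12$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(\log(JD_0))=O(b)$ have this property with positive probability. A \emph{block} consists of the points
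\[
(Te_j,\ 4y_{\beta,i},\ u,\ 0),\qquad j,i\in[D_0],\quad\beta\in[J],\quad u\in U,
\]
where $e_1,\dots,e_{D_0}$ is the standard basis of $\R^{D_0}$. Each triple $(j,\beta,i)$ is a gadget, and we say that it belongs to \emph{batch} $\beta$. Let $X_0$ consist of $\lfloor k/(2D_0)\rfloor$ translates of a block, far from each other. The dimension is $D_0+O(b)$, which is at most $d$ for large $c_1$.

Given $v$ and thresholds for all gadgets, we define one query $Q_\beta$ per batch. It uses $2D_0$ centers in each block. The first $D_0$ are the points $(Te_j,0,0,0)$, with price $17^{z/2}$. For every data point, the least value of cost minus price over these centers is $0$, attained at distance $\sqrt{17}$. The others are
\[
c_i=\Big(s_i,\ Ty_{\beta,i},\ \tfrac T2v,\ \sqrt{T^2-\|s_i\|^2}\Big),\qquad s_i=(t_{j,\beta,i}/b)_{j\in[D_0]}\in[0,\tfrac32]^{D_0},
\]
with price $\Lambda^z$, where $\Lambda^2=\frac72T^2-9T+17\in[2T^2,4T^2]$. For a data point $x=(Te_j,4y,u,0)$, expanding the square gives
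\[
\|x-c_i\|^2=\Lambda^2-2T\Big(\frac{t_{j,\beta,i}-\lev(u,v)}b-4\big(1-\ip y{y_{\beta,i}}\big)\Big).
\]
If $y\ne y_{\beta,i}$, the expression in the large parentheses is negative, so $x$ does not choose $c_i$. Outside batch $\beta$ we therefore have $f_{Q_\beta}=0$ and $\Delta_{Q_\beta}^z\le17$. On gadget $(j,\beta,i)$ we have $\Delta_{Q_\beta}^z\le4T^z$ and $f_{Q_\beta}(x)=-h_{t_{j,\beta,i}}(\lev(u,v))$, where
\[
h_t(r)=\Psi\big(\max\{0,t-r\}/b\big),\qquad\Psi(\theta)=\Lambda^z-(\Lambda^2-2T\theta)^{z/2}.
\]
On $[0,\frac32]$, the derivative $\Psi'(\theta)=zT(\Lambda^2-2T\theta)^{z/2-1}$ is nondecreasing. It is at least $T^{z-1}/2$, and it varies by a factor of at most $(1-3T/\Lambda^2)^{-1/2}<\frac32$. So $(h_t)$ is a ramp with $\kappa=T^{z-1}/(2b)$.

Take $v$ and the thresholds from Lemma~\ref{lem:ramp}, and sum the inequality of Lemma~\ref{lem:prices} over $Q_1,\dots,Q_J$. Each point lies in exactly one batch, so
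\[
\frac{T^{z-1}n_0}{240\,b^2\sqrt q}\le4\eps n_0(17J+4T^z)+J\eps=O(\eps T^zn_0).
\]
This forces $\eps b^2T\sqrt q=\Omega(1)$, whereas $\eps b^2T\sqrt q\le10c_2$. For small $c_2$ we have a contradiction. Since $D_0=\Omega(D/b^4)$, every coreset has size greater than
\[
\frac{n_0}2=\frac12\Big\lfloor\frac k{2D_0}\Big\rfloor D_0^2Jq=\Omega\big(kD_0^{z/2}q^*\big)=\Omega\big(k\eps^{-2}D^{z/2}b^{-8}\big).
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Conclusion and future work}

In the parameter range of Theorem~\ref{thm:lower}, the worst-case size of a weighted subset that preserves all assignment constraints is
\[
\tilde\Theta\Big(\Gamma k+lk\eps^{-2}+k\eps^{-2}\min\{d,k,\eps^{-2}\}^{z/2}\Big)
\]
for every $z\in[1,2]$. Profiles, groups and geometry each contribute a separate term, and the profiles do not interact with the accuracy.

Three questions remain. Can the bound in terms of $\rho$ be achieved for integral assignments with overlapping groups, where the duality argument is unavailable? Do the lower bounds hold for coresets that use points outside the input, as those of~\cite{PSS} do in unrestricted dimension? And what is the optimal trade-off between $\Gamma$ and $l$ in dimension below $\log\frac1\eps$?

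\end{document}
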